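# Under Softmax, Symmetry Can Cost Superpolynomial Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetric attention head loses to one that breaks the symmetry, one might expect a few extra dimensions to close the gap. Under squared error, Chlon and Chlon show that finishing one block of tied directions is enough. We show that under softmax no polynomial increase is enough. For any fixed number of keys, we construct exactly symmetric tasks on which a head of dimension $k$ has vanishing loss, while every symmetric head of dimension $\exp((\log k)^{8/7})$ is asymptotically no better than uniform attention. For heads with bounded coordinates we determine the overhead up to a factor $k^{o(1)}$: dimension $O(k^2)$ restores symmetry for every compact group, and $k^{2-o(1)}$ is needed already for $O(2)$, whose blocks have size at most two. Quadratic overhead also suffices whenever the target logits are bounded, and overhead $k^{1.05}$ can be necessary however small the bound.

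## 1 Introduction

An attention head compares two tokens through an inner product of dimension $k$. If the task has a symmetry, we may ask the head to respect it. This can raise the loss, and the obvious repair is a wider head. How much wider must it be?

Chlon and Chlon (2026) answer this for heads fitted by squared error. A symmetric head must use each block of symmetry-related directions whole, so it catches up once the budget reaches the end of the current block. They argue that the same picture holds under softmax when target and head logits are small. Their experiments show it failing at particular dimensions for peaked attention, and they leave the general softmax case as an empirical question.

We show that the failure is much larger than one block, and that it has a different cause. A broken head can reuse one coordinate for many interactions that the symmetry keeps apart. Reuse causes interference, but the interference can be confined to rare pairs of tokens. Squared error charges heavily for large errors on rare pairs. Softmax may charge almost nothing.

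**Contributions.**

- **No polynomial repair** (Section 3): a symmetric head can lose the entire signal even when it is superpolynomially wider than a broken head.
- **A quadratic law for bounded heads** (Section 4): with bounded coordinates, the worst-case overhead is $k^{2\pm o(1)}$. The upper bound holds for all compact groups, and the lower bound holds for $O(2)$.
- **Flat targets** (Section 4): if all target logits lie in $[-m,m]$ and heads are unrestricted, the worst-case exponent lies between $1.05$ and $2$ for every $m>0$.

## 2 The idea: interference on rare pairs

A compact group $G$ acts on tokens and preserves their distribution $\mu$. The target similarity satisfies $\kappa(gx,gy)=\kappa(x,y)$. A query $x$ and keys $y_1,\dots,y_n$ are drawn independently from $\mu$, with $n\ge2$ fixed throughout. A *head of dimension $k$* is a similarity $s(x,y)=\phi_Q(x)\cdot\phi_K(y)$ with square-integrable features in $\mathbb R^k$.

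**The loss.** Put $s_j=s(x,y_j)$, and let $p$ be the softmax of the target logits $\kappa(x,y_j)$. Define

$$\mathrm{CE}(s)=\log\sum_je^{s_j}-\sum_jp_js_j,\qquad L(s)=\mathbb E\,\mathrm{KL}\big(p\,\|\,\mathrm{softmax}(s_1,\dots,s_n)\big).$$

Uniform attention has loss $L(0)\le\log n$, and $L(s)-L(0)=\mathbb E\,\mathrm{CE}(s)-\log n$. The cross-entropy is convex in the logits, its gradient is a difference of two probability vectors, and

$$0\le\sum_jp_j\big(\max_is_i-s_j\big)\le\mathrm{CE}(s)\le\log n+2\max_j|s_j|.\tag{1}$$

**Symmetric heads.** Following Chlon and Chlon, we call a head *symmetric* if its centred logits $s(x,y)-\mathbb E_{y'}s(x,y')$ are invariant. Centring preserves the loss and does not raise the dimension. Let $L_k$ be the infimum of the loss over heads of dimension $k$, and $L_K^G$ the infimum over symmetric heads of dimension $K$.

**What squared error predicts.** Let $E_k$ and $E_K^G$ be the least values of $\mathbb E(s-\kappa)^2$ over heads of dimension $k$ and invariant heads of dimension $K$. The zero head has error $S=\mathbb E\kappa^2$. The argument of Chlon and Chlon gives the following baseline.

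**Proposition 2.1 (Squared error).** *If $S<\infty$, then $E_K^G-E_k\le(k/K)S$. If all irreducible real representations of $G$ have dimension at most $d_{\max}$, then $E^G_{k+d_{\max}-1}\le E_k$.*

*Proof.* The integral operator of $\kappa$ commutes with $G$, so its singular subspaces are invariant. Keeping the singular values whose squares exceed $S/K$ gives an invariant head of dimension at most $K$. By Eckart–Young, a head of dimension $k$ captures at most $kS/K$ more. For the second claim, split the singular subspaces into irreducible blocks and take blocks in order of strength until their dimension reaches $k$. ∎

**What softmax ignores.** Softmax is insensitive to an error in a logit that is unlikely to be close to its competitors. Suppose every token carries an independent *weight*, uniform on $[1,2]$ and fixed by $G$. Write $w,w'$ for the weights of query and key.

**Lemma 2.2 (Masking).** *Let $\kappa=\kappa_0-ww'h$ and $s=\kappa+\Delta$, where $\kappa_0,h,\Delta$ are bounded functions of the pair that do not involve the weights. Then*

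$$L(s)\le n\,\mathbb E\,\frac{\Delta^2}{\max(1,|h|)}.$$

*Proof.* Let $q$ be the attention under $\kappa+\lambda\Delta$. By Taylor's formula the KL divergence is $\int_0^1(1-\lambda)\operatorname{Var}_q(\Delta)\,d\lambda$, and

$$\operatorname{Var}_q(\Delta)=\tfrac12\sum_{i\ne j}q_iq_j(\Delta_i-\Delta_j)^2\le2\sum_jq_j(1-q_j)\Delta_j^2.$$

The derivative of $q_j$ in the weight of key $j$ is $-wh_jq_j(1-q_j)$. Since $0\le q_j\le1$ and $w\ge1$, the average of $q_j(1-q_j)$ over that weight is at most $1/\max(1,|h_j|)$. ∎

## 3 No polynomial budget restores symmetry

### 3.1 Construction

Fix $m>0$. For a large integer $d$, put

$$t=d^6,\qquad \ell=3d^{11},\qquad D=2^t,\qquad T=8td^2,\qquad r=d+1.$$

**Tokens.** A token consists of the following independent, uniformly distributed parts:

- a *signal word* of length $\ell$ over 3 letters;
- $T$ *ladder words*, each of length $\lceil D/T^2\rceil$ over $D$ letters;
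- $r$ *hidden words*, each of length $r$ over $D$ letters;
- signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$ and a weight $w\in[1,2]$.

**Symmetry.** The finite group $G$ has two kinds of generators. A *relabelling* permutes the alphabet at one position of one word. A *flip* chooses an index $i$ and a word, and negates $\sigma_i$ in exactly those tokens whose $i$th hidden word is the chosen one.

**Task.** For a query and a key, count the positions at which corresponding words agree. Call the counts $u$ for the signal word, $z=(z_1,\dots,z_T)$ for the ladder words, and $v=(v_1,\dots,v_r)$ for the hidden words. These counts and the sign products $\sigma_i\sigma_i'$ are mutually independent. They are also independent across keys and independent of the query.

The *window* is the set of integers with $|u-\ell/3|\le2t$. Let $P$ be the polynomial of degree at most $4t$ that equals $(-1)^u$ on the window. The target is

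$$\kappa=mP(u)+\sum_{j=1}^T(-B)^jz_j+\sum_{i=1}^rB^{T+i}\sigma_i\sigma_i'\,\mathbf 1[v_i=r]-\Lambda ww'\sum_{i=1}^rv_i(r-v_i).\tag{2}$$

It is invariant, because a flip treats two tokens alike when their $i$th hidden words coincide.

For $z\ne0$ let $\tau(z)=(-1)^j$, where $j$ is the last index with $z_j>0$. Choose $B>1$ large enough that:

- **(T1)** if $v=0$ and $z\neq0$, then $\tau(z)\kappa>m$;
- **(T2)** if $v\in\{0,r\}^r\setminus\{0\}$ and $i$ is the last index with $v_i=r$, then $\sigma_i\sigma_i'\kappa>m$.

Then set $\Lambda=d\,(rB^{T+r})^2$.

Call a key *plain* if $z=0$, $v=0$ and $u$ is in the window. A key is plain with probability $1-o(1)$, since $\operatorname{Var}u\le t^2/d$, $\Pr(z\ne0)\le2/T$ and $\Pr(v\ne0)\le r^2/D$. The target logit of a plain key is $m(-1)^u$, and the parity of $u$ is asymptotically fair. Hence

$$L(0)\to L_\star:=\mathbb E\,\mathrm{KL}\big(\mathrm{softmax}(m\epsilon_1,\dots,m\epsilon_n)\,\|\,\text{uniform}\big)>0,$$

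where the $\epsilon_j$ are independent fair signs.

### 3.2 The theorem

**Theorem 3.1 (Superpolynomial price).** *Fix $n\ge2$ and $m>0$. For the task (2), let $k=2(3\ell+1)^{4t}$ and $K=2^{d^7}$. As $d\to\infty$,*

$$\boxed{\;L_k\to0,\qquad L_K^G\to L_\star,\qquad K\ge\exp\big((\log k)^{8/7}\big).\;}$$

Under squared error, the share of the signal lost to symmetry is at most $k/K$. Here the share tends to one. In particular, at every dimension from $k$ to $K$, all nearly optimal heads are broken.

The proof uses two lemmas about polynomials, proved in Appendix A. Write $|z|=\sum_jz_j$ and $W=11d^4$. Both lemmas are for sufficiently large $d$.

**Lemma 3.2 (Ladder).** *Let $f$ be a polynomial of total degree at most $d$ on $\mathbb N^T$, and let $\eta\ge0$. Suppose $\tau(z)f(z)\ge-\eta$ whenever $0<|z|\le W$, and $|f(0)|>2\eta$. Then $|f(z)|\ge2^{T/4}|f(0)|$ for some $z$ with $|z|\le W$.*

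**Lemma 3.3 (Parity).** *Let $\pi$ be the probability mass function of $u$. There is a function $\chi$ with $0\le\chi\le\pi$ and total mass $1-o(1)$ such that:*

1. *$\sum_u(-1)^u\chi(u)g(u)=0$ for every polynomial $g$ of degree at most $td$;*
2. *$\chi\le e^{-d^5/2}\pi$ outside the window.*

*Proof of Theorem 3.1.* The bound on $K$ follows from $\log k=O(d^6\log d)$.

*Step 1: a broken head.* Obtain $s$ from (2) by replacing $\mathbf 1[v_i=r]$ with $v_i/r$. The agreement count of words of length $a$ over $b$ letters has rank at most $ab$, and rank is submultiplicative under entrywise products. So $P(u)$ has rank at most $(3\ell+1)^{4t}$, and the other terms have total rank $O(r^3D^2)$. Thus $s$ has dimension at most $k$.

The error $s-\kappa$ is at most $rB^{T+r}$ in magnitude. It vanishes unless $0<v_i<r$ for some $i$, and in that case $h=\Lambda\sum_iv_i(r-v_i)\ge\Lambda$. Lemma 2.2 gives $L(s)\le n/d$.

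*Step 2: symmetric heads have low degree.* From now on let $s$ be a centred symmetric head of dimension at most $K=D^d$. Expand it in the signs as $\sum_{I,J}\sigma_I\sigma'_Js_{IJ}$, where $\sigma_I=\prod_{i\in I}\sigma_i$. Each $s_{IJ}$ is a block of the operator of $s$, so it has rank at most $K$.

Flipping $\sigma_i$ for all words at once shows that $s_{IJ}=0$ for $I\ne J$. If $i\in I$, single flips show that $s_{II}$ vanishes unless the two $i$th hidden words coincide. So $s_{II}$ is block diagonal with $D^r>K$ blocks. Relabelling shows that these have equal rank, and therefore $s_{II}=0$. Thus $s$ ignores the signs.

Let $e_\alpha$ indicate agreement at position $\alpha$, whose alphabet has size $D_\alpha$. Invariance under relabelling gives

$$s=\sum_Ac_A(w,w')\prod_{\alpha\in A}(e_\alpha-1/D_\alpha),$$

summed over sets $A$ of positions. The kernel $e_\alpha-1/D_\alpha$ is a multiple of the projection onto the mean-zero functions of position $\alpha$. The terms therefore act on mutually orthogonal subspaces, and a nonzero term has rank at least $\prod_{\alpha\in A}(D_\alpha-1)$. Since $K=2^{td}<(D-1)^{d+1}$, each set $A$ that occurs has at most $td$ signal positions and at most $d$ other positions.

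Given the agreement count of a word, the mean of a product of $j$ of its distinct indicators is a polynomial of degree $j$ in that count. Consequently

$$f(u,z,v)=\mathbb E[s\mid u,z,v]-\mathbb E[s\mid\text{plain key with }u\text{ even}]$$

is a polynomial of degree at most $td$ in $u$ and of total degree at most $d$ in $(z,v)$.

*Step 3: rare pairs limit the size of a symmetric head.* We may assume $\mathbb E\,\mathrm{CE}(s)\le\log n$, since otherwise $L(s)>L(0)$. With probability at least $3^{1-n}$, keys $2,\dots,n$ are all plain with even $u$, and so have target logit $m$. On this event, (1) gives

$$\mathrm{CE}(s)\ge\frac{(s_2-s_1)_+}{n}\ \text{ if }\kappa(x,y_1)>m,\qquad \mathrm{CE}(s)\ge\frac{(s_1-s_2)_+}{n}\ \text{ if }\kappa(x,y_1)<m.$$

Condition also on the counts and sign products of key 1. Then $s_1-s_2$ has mean $f(u,z,v)$. In case (T2), a fair sign that $s$ ignores decides which inequality applies. Jensen's inequality therefore yields $\mathbb E\,H(u)\le C_n:=n3^{n-1}\log n$, where

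$$H(u)=\sum_{z\ne0}\Pr(z,0)\big(-\tau(z)f(u,z,0)\big)_++\frac12\sum_z\ \sum_{v\in\{0,r\}^r\setminus\{0\}}\Pr(z,v)\,|f(u,z,v)|.$$

The bound $\binom ai\ge(a/i)^i$ gives $\Pr(z_j=i)\ge(WT^2)^{-i}\Pr(z_j=0)$ for $i\le W$. Hence, for $|z|\le W$ and $v\in\{0,r\}^r$,

$$\Pr(z,0)\ge\rho:=\tfrac12(WT^2)^{-W},\qquad\Pr(z,v)\ge\rho D^{-r^2}.$$

Fix $u$ and put $\eta=H(u)/\rho$. Then $\tau(z)f(u,z,0)\ge-\eta$ for $0<|z|\le W$. Moreover $f$ has degree less than $r$ in $v$, so its alternating sum over the cube $\{0,r\}^r$ vanishes. This gives

$$|f(u,z,0)|\le\sum_{v\in\{0,r\}^r\setminus\{0\}}|f(u,z,v)|\le2\eta D^{r^2}\qquad(|z|\le W).$$

Since $2^{T/4}=D^{2d^2}\ge D^{r^2}$, Lemma 3.2 rules out $|f(u,0,0)|>2\eta$. Averaging over $u$,

$$\mathbb E\,|f(u,0,0)|\le2C_n/\rho=\exp\big(O(d^4\log d)\big).\tag{3}$$

*Step 4: a head of this size cannot see parity.* Call a key *accepted* if it is plain and an independent coin with bias $\chi(u)/\pi(u)$ lands heads. All $n$ keys are accepted with probability $1-o(1)$.

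Apply Lemma 3.3 to $g=1$ and to $g=f(\cdot,0,0)$, and use (3) outside the window:

$$\Big|\sum_{\rm window}(-1)^u\chi(u)\Big|\le e^{-d^5/2},\qquad\Big|\sum_{\rm window}(-1)^u\chi(u)f(u,0,0)\Big|\le\frac{2C_n}{\rho}e^{-d^5/2}.$$

Each parity thus has $\chi$-mass $\frac12+o(1)$ in the window. Using (3) once more, the mean logits of accepted even keys and accepted odd keys differ by $O(e^{-d^5/2}/\rho)=o(1)$.

Condition on all keys being accepted and on their parities. The target attention is then fixed, and the $n$ conditional mean logits of $s$ agree up to $o(1)$. By convexity, the conditional mean of $\mathrm{CE}(s)$ is at least $\log n-o(1)$. Since $\mathrm{CE}\ge0$ elsewhere, $L(s)\ge L(0)-o(1)$, uniformly in $s$. The zero head is symmetric, so $L_K^G\to L_\star$. ∎

In words: the only cheap way to compute parity on the window is a polynomial that is enormous outside it. The ladder forces a low-degree head that is this large to be larger still on other rare pairs. On some of those pairs the answer depends on signs that a narrow symmetric head cannot read, so it would be confidently wrong. A broken head reads the signs with few coordinates and masks the resulting interference.

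## 4 Bounded heads pay a quadratic price

The head of Theorem 3.1 has very large coordinates, and its target has very large logits on rare pairs. Both features are necessary.

### 4.1 The upper bound

**Theorem 4.1 (Quadratic repair).** *For every compact group and every invariant task, the following hold.*

*(a) For any head $s$, with $R^2=\mathbb E|\phi_Q|^2\,\mathbb E|\phi_K|^2$,*

$$L_K^G\le L(s)+R\sqrt{2n/K}.$$

*In particular, if $s$ has dimension $k$ and coordinates in $[-c,c]$, then any $K\ge2nc^4k^2/\varepsilon^2$ gives $L_K^G\le L(s)+\varepsilon$.*

*(b) If $|\kappa|\le m$, then, with no restriction on the heads,*

$$L_K^G\le L_k+C(m,n)\,(k^2/K)^{1/4}.$$

*Proof.* (a) The operator of $s$ has nuclear norm at most $R$. So does its group average $\bar s$, and $L(\bar s)\le L(s)$ by convexity and invariance. Keep the singular values of $\bar s$ that exceed $R/K$. The result is invariant and has rank at most $K$. The discarded part $\Delta$ satisfies $\mathbb E\Delta^2\le R^2/K$. The gradient of CE has Euclidean norm at most $\sqrt2$, so the loss rises by at most $\sqrt{2n\,\mathbb E\Delta^2}$.

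(b) Appendix B shows that any useful head can be modified at small cost to have $R=O(k)$, and then applies (a). ∎

### 4.2 A matching example on the circle

**Construction.** A token has a type $a\in[N]$, an angle $\theta$ and a weight $w$, all independent and uniform. The group $O(2)$ acts on the angle. Give each unordered pair of types, including equal types, its own positive integer frequency $\omega_{ab}$. Take a symmetric set $\mathcal A\subseteq[N]^2$ of *active* pairs and a function $h$ vanishing on $\mathcal A$. The target is

$$\kappa=m\,\mathbf 1_{\mathcal A}(a,b)\cos\big(\omega_{ab}(\theta-\theta')\big)-ww'h(a,b).\tag{4}$$

By Proposition 2.1, one extra dimension restores symmetry on any such task under squared error.

**Lemma 4.2 (Symmetric heads pay per frequency).** *If $N\to\infty$, $|\mathcal A|=(1-o(1))N^2$ and $K=o(N^2)$, then $L(0)$ and $L_K^G$ both tend to*

$$L_\circ:=\mathbb E\,\mathrm{KL}\big(\mathrm{softmax}(m\cos\alpha_1,\dots,m\cos\alpha_n)\,\|\,\text{uniform}\big)>0,$$

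*where the $\alpha_j$ are independent uniform angles.*

The proof is in Appendix B.

**Sharing coordinates.** Colour $\mathcal A$ with $q$ colours so that no colour repeats in a row or column, and give each colour two coordinates. For each active pair $(a,b')$, a query of type $a$ writes $m(\cos\omega_{ab'}\theta,\sin\omega_{ab'}\theta)$ in the coordinates of that pair's colour. For each active pair $(a',b)$, a key of type $b$ likewise writes $(\cos\omega_{a'b}\theta',\sin\omega_{a'b}\theta')$. Unused coordinates are zero. This gives a head of dimension $2q$,

$$s_{\rm col}=m\sum_{\mathrm{col}(a,b')=\mathrm{col}(a',b)}\cos(\omega_{ab'}\theta-\omega_{a'b}\theta').$$

Let $\nu_{ab}$ be the number of terms. It is an inner product of two 0/1 vectors of length $q$. If $(a,b)$ is active, one term is the cosine in (4). Call the sum of the other terms $\Delta$. They have distinct frequencies in $\theta$, so they are orthogonal and

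$$\mathbb E[\Delta^2\mid a,b]=\tfrac12m^2\big(\nu_{ab}-\mathbf 1_{\mathcal A}(a,b)\big).\tag{5}$$

We use the following result of Alon, Moitra and Sudakov (2013, Theorem 2.6 in the arXiv version). There are graphs on arbitrarily many vertices $N$, with $\binom N2-o(N^2)$ edges, whose edges can be partitioned into $N^{1+o(1)}$ induced matchings. A matching is *induced* if the graph has no other edge between its vertices.

**Theorem 4.3 (The exponent two is sharp).** *Fix $n\ge2$ and $0<m\le2$. There is a sequence of tasks (4), with heads $s$ of dimension $k\to\infty$ and coordinates in $[-2,2]$, such that $L(s)\to0$ while $L_K^G\to L_\circ$ for some $K\ge k^{2-o(1)}$.*

*Proof.* Let $\mathcal A$ be the ordered edges of such a graph, coloured by their matchings. Since the matchings are induced, $\nu_{ab}=1$ on $\mathcal A$. Take $h=\nu_{ab}-1$ and

$$s=s_{\rm col}-ww'\nu_{ab}+ww'=\kappa+\Delta.$$

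This head has dimension $k=3q+1=N^{1+o(1)}$ and coordinates in $[-2,2]$. Every integer $\nu\ge0$ satisfies $\nu\le2\max(1,|\nu-1|)$. So (5) and Lemma 2.2 give

$$L(s)\le nm^2\big(1-|\mathcal A|/N^2\big)\to0.$$

Apply Lemma 4.2 with $K=\lfloor N^2/\log N\rfloor$. ∎

In words: a symmetric head needs separate coordinates for each of about $N^2/2$ frequencies. A broken head serves a whole induced matching with the same coordinates, and all the interference falls on the few missing edges.

### 4.3 Targets that are flat everywhere

A polynomial gap remains when there is no masking at all.

**Proposition 4.4 (Flat targets).** *Fix $n\ge2$ and any $m>0$. There is a sequence of $O(2)$-invariant tasks with $|\kappa|\le m$, and dimensions $k\to\infty$, such that $L_k\to0$ while $L_K^G\to L_\circ$ for $K=\lceil k^{1.05}\rceil$.*

*Proof.* Take types in $[36]^r$ with $r\to\infty$, all pairs active, and $h=0$. Colour $(a,b)$ by the list of unordered pairs $\{a_i,b_i\}$, together with a random label from a set of size $J=\lceil1.3^r\rceil$. Labels are uniform and independent across ordered pairs. The list and either type determine the other type, so no colour repeats in a row or column. The dimension is $k=2\cdot666^rJ$.

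Suppose $(a,b')$ and $(a',b)$ have the same list. Where $a_i\ne b_i$, this forces $a_i'=a_i$ and $b_i'=b_i$. Where $a_i=b_i$, it forces $a_i'=b_i'$. If $a$ and $b$ agree in $j$ positions, there are thus $36^j-1$ candidates for an unwanted term. Each has matching labels with probability $1/J$. By (5) and Jensen's inequality, averaging also over the labels,

$$\mathbb E|\Delta|\le mJ^{-1/2}\,\mathbb E\,6^j=mJ^{-1/2}(41/36)^r\to0,$$

since $(41/36)^2<1.3$. Fix labels that attain this bound. Each partial derivative of CE lies in $[-1,1]$, so $L(s_{\rm col})\le n\,\mathbb E|\Delta|\to0$. Finally $(666\cdot1.3)^{1.05}<36^2$, so $K=o(N^2)$ and Lemma 4.2 applies. ∎

## 5 Applicability, related work and limits

**Where it applies.** The loss is the one in the softmax experiments of Chlon and Chlon, where $n=64$. Our results leave their squared-error theorems intact and show that block sizes do not control the worst-case softmax overhead. Their small-logit approximation needs the head's logits to be small as well as the target's. Proposition 4.4 shows that no fixed degree of flatness of the target can replace that assumption.

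**When is the repair cheap?** By Theorem 4.1(a), the product $R$ of feature norms is a safe guide. Bounded coordinates with the customary factor $1/\sqrt k$ give $R=O(\sqrt k)$, and then a linear increase suffices at any fixed accuracy. Larger gaps require features that outgrow this scaling.

**Related work.** *The cost of symmetry.* The closest result is the exact squared-error price of Chlon and Chlon (2026). For finite groups, Chen et al. (2025) compensate for equivariance in two-layer networks with a factor $|G|$ in size, and Ōng and Bökman (2026) do so in attention with a factor $|G|$ in the number of heads. Theorem 4.1 does not depend on the group. Tahmasebi and Weber (2025) separate exact from approximate symmetry exponentially, measuring the number of group elements averaged. We know of no earlier superpolynomial separation, or sharp quadratic law, for head dimension.

*Symmetric lifts.* Kaibel, Pashkovich and Theis (2012) show that symmetry can enlarge extended formulations of polytopes superpolynomially. The principle behind Step 2, that small invariant spaces consist of low-degree polynomials, is used for equivariant semidefinite lifts by Fawzi, Saunderson and Parrilo (2015).

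*Polynomials.* Interpolating parity on a typical window to save rank is an idea of Alman and Williams (2017). The function $\tau$ is Beigel's (1994) ODD-MAX-BIT, and Lemma 3.2 adapts his doubling argument. Podolskii and Proskurin (2022) prove weight bounds for that function on inputs of small Hamming weight. Passing from indicators to counts is Minsky–Papert symmetrisation. The use made of these tools here is to amplify a very rare event, which symmetric heads cannot see, into the loss of the whole signal.

*Shared channels.* Birk, Linial and Meshulam (1993) used induced matchings to avoid interference on a shared channel. Theorem 4.3 uses the first construction of Alon, Moitra and Sudakov (2013). The colouring in Proposition 4.4 follows their second, with random labels in place of a code. The change of basis in Appendix B is due to Lewis (1978).

**Limitations.** The examples are asymptotic worst cases for a single head with independent keys, and we make no claim about trained models. Theorem 3.1 uses a group that grows with $k$, and we do not claim that its exponent $8/7$ is optimal. We do not know whether unrestricted heads can force superpolynomial overhead for $O(2)$. For bounded targets, the exact exponent between $1.05$ and $2$ remains open.

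## Impact Statement

This is a theoretical study of how much capacity exact symmetry requires. It may inform the choice between exact and approximate symmetry in attention models.

## A Deferred proofs for the superpolynomial bound

*Proof of Lemma 3.2.* We alternate two moves.

*Step 1: doubling.* Suppose $z$ is supported on the first $j\le T-2$ coordinates, $|z|\le W-10d^2$, and $A=|f(z)|>2\eta$. Choose $j'\in\{j+1,j+2\}$ with $(-1)^{j'}f(z)=-A$. Put $g(i)=(-1)^{j'}f(z+i\mathbf e_{j'})$, where $\mathbf e_{j'}$ is a unit coordinate vector. Then $g(0)=-A$ and $g(1)\ge-\eta>-A/2$. So $c=\max_{[0,10d^2]}|g'|$ exceeds $A/2$.

Suppose $|g|\le2A$ at every integer of $[0,10d^2]$. Then $|g|\le2A+c/2$ on the whole interval. Markov's inequality states that a polynomial of degree at most $d$ on an interval of length $U$ satisfies $\max|g'|\le2d^2\max|g|/U$. It gives $c\le(2A+c/2)/5$, that is, $c\le4A/9$, a contradiction.

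So we can double $|f|$ by adding at most $10d^2$ to $|z|$ and using two new coordinates.

*Step 2: resetting.* Let $|z|\le W$. Newton's formula, with forward differences $\delta^\alpha$, reads

$$f(z)=\sum_{\alpha\le z,\ |\alpha|\le d}\delta^\alpha f(0)\prod_j\binom{z_j}{\alpha_j}.$$

Here $|\delta^\alpha f(0)|\le2^d\max_{\beta\le\alpha}|f(\beta)|$. The products of binomials sum to $\sum_{i\le d}\binom{|z|}i\le(W+1)^d$. So some $\beta\le z$ with $|\beta|\le d$ satisfies $|f(\beta)|\ge|f(z)|/(2W+2)^d$.

*Step 3: iterating.* From a point with $|z|\le d$, double $d^2$ times and then reset. Throughout, $|z|\le d+10d^4\le W$. This round uses $2d^2$ new coordinates and multiplies $|f|$ by at least $2^{d^2}/(2W+2)^d\ge2^{d^2/2}$, for large $d$. Starting at $0$, perform $T/(2d^2)$ rounds. ∎

*Proof of Lemma 3.3.* Let $M=2td$, and let $\xi$ be a $\mathrm{Binomial}(M,\frac12)$ variable minus $M/2$. Let $\pi_0$ be $\pi$ restricted to $|u-\ell/3|\le t$. Its mass is at least $1-1/d$ by Chebyshev's inequality. Put $\chi_0(u)=\mathbb E\,\pi_0(u-\xi)$, which has the same mass.

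The quantity $\mathbb E[(-1)^\xi g(u+\xi)]$ is a multiple of an $M$th finite difference of $g$, so it vanishes when $\deg g<M$. Thus $\chi_0$ has property 1.

The support of $\chi_0$ lies in $|u-\ell/3|\le2td$. On that range,

$$\frac{\pi(u+1)}{\pi(u)}=\frac{\ell-u}{2u+2}=\exp\big(O(td/\ell)\big)=\exp\big(O(d^{-4})\big).$$

Hence $\pi_0(u-\xi)\le\pi(u)e^{\lambda|\xi|}$, with $\lambda=Cd^{-4}$ for an absolute constant $C$. It follows that $\chi_0\le\gamma\pi$, where $\gamma=\mathbb Ee^{\lambda|\xi|}\ge1$. The variable $\lambda\xi$ is sub-Gaussian with variance parameter $\lambda^2M/4=O(1/d)$, so $\gamma\to1$.

Outside the window only $|\xi|>t$ contributes. There, Hoeffding's inequality gives

$$\chi_0(u)/\pi(u)\le e^{\lambda td}\cdot2e^{-2t^2/M}=2e^{Cd^3-d^5}\le e^{-d^5/2}.$$

Take $\chi=\chi_0/\gamma$. ∎

## B Deferred proofs for the quadratic law

*Proof of Theorem 4.1(b).* We may assume $k^2\le K$, since $L_K^G\le\log n$. It suffices to consider a nonzero centred head $s$ of dimension $k$ with $\mathbb E\,\mathrm{CE}(s)\le\log n$.

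*Step 1: the logits are bounded on average.* Every $p_j$ is at least $e^{-2m}/n$, so (1) gives $\mathrm{CE}(s)\ge e^{-2m}|s_1-s_2|/n$. Since $s$ is centred, Jensen's inequality gives

$$\mathbb E|s|\le\mathbb E|s_1-s_2|\le A:=ne^{2m}\log n.$$

*Step 2: a change of basis.* After discarding redundant dimensions, the coordinates of $\phi_K$ are linearly independent. Then $F\mapsto\mathbb E|F\phi_K|$ is a norm on matrices, so it attains a minimum on $\{\det F=1\}$. For a minimiser, replace $(\phi_Q,\phi_K)$ by $(F^{-\top}\phi_Q,F\phi_K)$. Differentiating in traceless directions gives

$$\mathbb E\,\frac{\phi_K\phi_K^\top}{|\phi_K|}=\frac{\mathbb E|\phi_K|}{k}\,I,$$

with $0/0=0$. For every nonzero vector $a$,

$$\mathbb E|a\cdot\phi_K|\ge\mathbb E\,\frac{(a\cdot\phi_K)^2}{|a||\phi_K|}=\frac{|a|\,\mathbb E|\phi_K|}{k}.$$

Taking $a=\phi_Q(x)$ and averaging gives $\mathbb E|\phi_Q|\,\mathbb E|\phi_K|\le kA$.

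*Step 3: truncation.* For $0<\eta\le1$, set each feature vector to zero wherever its norm exceeds $1/\eta$ times its mean norm. Each such event has probability at most $\eta$. The second moment of a truncated feature is at most $1/\eta$ times the squared mean norm of the original. So the new head $s'$ has $R\le kA/\eta$.

If the query is truncated, $\mathrm{CE}(s')=\log n$. If key $i$ is truncated, (1) gives $\mathrm{CE}(s')\le\log n+2\sum_{j\ne i}|s_j|$, and this bound is independent of key $i$. If no token is truncated, nothing changes. Therefore

$$L(s')\le L(s)+(n+1)\eta\,(\log n+2nA).$$

Apply part (a) to $s'$ with $\eta=(k^2/K)^{1/4}$. ∎

*Proof of Lemma 4.2.* With probability $1-o(1)$ all $n$ query–key pairs are active, so $L(0)\to L_\circ$.

*Step 1: few frequencies occur.* A centred symmetric head has an expansion $\sum_{\omega\in\mathbb Z}S_\omega e^{i\omega(\theta-\theta')}$, where $S_\omega$ is a kernel in the types and weights. The terms act on orthogonal subspaces, so at most $K$ are nonzero.

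Fix an integer $H$. Call a pair of types *good* if it is active and none of the frequencies $\pm j\omega_{ab}$, $1\le j\le H$, occurs. Each occurring frequency spoils at most $2H$ ordered pairs. So all $n$ pairs are good with probability at least

$$1-n\big(1-|\mathcal A|/N^2+2HK/N^2\big)=1-o(1).$$

*Step 2: the head gains almost nothing on good pairs.* Condition on types and weights for which all pairs are good. The angle differences $\psi_j=\theta-\theta_j'$ are independent and uniform. The head's logit $s_j$ depends only on $\psi_j$, and the target's is $m\cos\omega_j\psi_j$.

We have $n\,\mathbb E[p_j\mid\psi_j]=F(\omega_j\psi_j)$ for a smooth periodic function $F$ of mean one that depends only on $m$ and $n$. Let $F_H$ be $F$ minus its Fourier sum through order $H$. Then $F_H$ has mean zero, and $\varepsilon_H=\sup|F_H|\to0$ as $H\to\infty$. Take $H$ large enough that $\varepsilon_H\le\frac12$, and put

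$$\zeta_j=F_H(\omega_j\psi_j),\qquad q_j=\frac1n\Big(1+\zeta_j-\frac1{n-1}\sum_{i\ne j}\zeta_i\Big).$$

Then $q$ is a probability vector with entries at most $(1+2\varepsilon_H)/n$. Goodness and independence give

$$\mathbb E[p_js_j]=\tfrac1n\mathbb E[(1+\zeta_j)s_j]=\mathbb E[q_js_j].$$

Cross-entropy against $q$ is at least the entropy of $q$, so conditionally

$$\mathbb E\,\mathrm{CE}(s)=\mathbb E\Big[\log\sum_je^{s_j}-\sum_jq_js_j\Big]\ge\log n-2\varepsilon_H.$$

*Step 3: conclusion.* Since $\mathrm{CE}\ge0$ elsewhere, $L(0)\ge L_K^G\ge L(0)-2\varepsilon_H-o(1)$. Let $N\to\infty$ and then $H\to\infty$. ∎
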